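# Facial reduction in cones of smooth nonnegative functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the closed faces of the nonnegative cone in $C_0^m(\mathbb R^d)$ and in $W^{m+1,p}(\mathbb R^d)$, $d<p<\infty$. As in a normed lattice, each closed face is the smallest one containing any of its quasi relative interior points. Facial reduction reaches every closed face in at most $\binom{m+d}{d}$ steps, and for each fixed $d$ the order $m^d$ is attained. For $d=2$ and faces with finitely many zeros we find the worst case exactly: in $C_0^m(\mathbb R^2)$ it is $\max\{2\lfloor m/2\rfloor,\ 1+\lfloor (m+2)^2/16\rfloor\}$. For a planar face generated by an analytic function with a single zero, not too flat for the space, the number of steps is given by the resolution of that singularity.

*AMS Subject Classification:* Primary 90C48, 52A07; secondary 46E35, 41A29, 14P10

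*Keywords:* Facial reduction; Singularity degree; Quasi relative interior; Nonnegative interpolation; Sobolev space; Infinitely near point

## 1. Introduction

Let $X$ be a separable Banach space of functions on $\mathbb R^d$ with closed nonnegative cone $X_+$. Let $\Phi$ be a closed convex function with domain $X_+$, and let $A:X\to\mathbb R^n$ be continuous and linear. We are interested in the partially finite program

$$
\text{(PFP)}\qquad \begin{cases}\inf & \Phi(f)\\ \text{subject to} & Af=b,\end{cases}
$$

with nonempty feasible region $D\subset X_+$. Lewis [11, Corollary 3.6] showed that an optimal solution always has a Lagrange multiplier, provided the Lagrangian is minimized only over $\mathrm{CF}(X_+,D)$, the smallest closed face containing $D$. In $L_p$ this face consists of the nonnegative functions vanishing on a certain set. One linear functional exposes it, and the approximation theorem of [12] follows.

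Lewis also proved that in a normed lattice $\mathrm{CF}(X_+,D)$ is the largest convex subset of $X_+$ whose quasi relative interior meets $D$, and he showed by example that this can fail for other closed convex sets. The distinction matters when we look for the face by cutting repeatedly with supporting hyperplanes, as in [4]. That process stops as soon as $D$ meets the quasi relative interior of the current face, so in infinite dimensions it may stop too early. It may also go on for ever.

The lattice structure disappears when we ask for smooth solutions. In this paper we ask whether facial reduction still finds the smallest closed face, and how many steps it takes. We work in $C_0^m(\mathbb R^d)$ and in $W^{m+1,p}(\mathbb R^d)$ with $d<p<\infty$. We shall see that Lewis's theorem remains true there (Theorem 2.4), and that $\binom{m+d}{d}$ steps suffice for every closed face, however complicated its zero set (Theorem 3.1).

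The cost of smoothness is already visible in the nonnegative Hermite interpolation problem

$$
\text{(HIP)}\qquad \begin{cases}\inf & \|f\|\\ \text{subject to} & \partial^\beta f(z)=b_{z,\beta}\quad (z\in S,\ |\beta|\le m),\\ & 0\le f\in X,\end{cases}
$$

where $S$ is finite. One might guess that each step removes two orders of derivatives, so that about $m/2$ steps suffice. In fact, for fixed $d$, a single node can require a number of steps of order $m^d$ (Corollary 4.3). For $d=2$ we determine the worst case for (HIP) exactly (Theorem 5.1). In $C_0^m(\mathbb R^2)$ it is

$$
\max\left\{2\left\lfloor \frac m2\right\rfloor,\ 1+\left\lfloor\frac{(m+2)^2}{16}\right\rfloor\right\}. \tag{1.1}
$$

Theorem 5.5 explains the growth: for suitable analytic data in the plane, facial reduction follows the resolution of a curve singularity. We do not treat $p\le d$, and we do not find the exact worst case for $d\ge3$ or for planar faces with infinitely many zeros.

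The number of reduction steps is known in finite dimensions as the singularity degree [14]; we use the version for faces given in [15]. Our localization argument borrows the stratification by the dimension of jets from Whitney's theorem on closed ideals [16]. Whitney's methods are applied to nonnegative interpolation in [7]. Real infinitely near points are used to classify the faces of the cone of nonnegative ternary quartics in [9], and to study sums of squares in [1]. The examples in Section 4 adapt the chains of equations familiar from [8] and [14], and the comparison of Puiseux roots in Section 5 is in the manner of [10]. We know of no earlier work on the length of facial reduction in cones of smooth functions.

## 2. Closed faces

Fix integers $d\ge1$ and $m\ge0$. From now on the space $X$ and the number $s$ are either

$$
X=C_0^m(\mathbb R^d),\quad s=m,\qquad\text{or}\qquad X=W^{m+1,p}(\mathbb R^d),\quad d<p<\infty,\quad s=m+1-d/p .
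$$

In the first space all derivatives up to order $m$ vanish at infinity. In both cases elements of $X$ are $C^m$ functions and $m\le s<m+1$. We put
$$N=\binom{m+d}{d},\qquad M=\lfloor m/2\rfloor=\lfloor s/2\rfloor .$$
The *jet* of $f$ at $x$ is $J_xf=(\partial^\beta f(x))_{|\beta|\le m}\in\mathbb R^N$, and $Tf$ is the Taylor polynomial of degree $m$ at the origin. By Taylor's theorem or Morrey's inequality,
$$f-Tf=o(|x|^s)\qquad(x\to0).$$
A *cutoff* is a function in $C_c^\infty$ with values in $[0,1]$. Each $f\in X$ is a limit of products of $f$ with cutoffs. If $\chi$ is a cutoff and $\sigma>s$, then $\chi|x|^\sigma$ lies in $X$ and has zero jet at the origin.

A *face* of $X_+$ is a nonempty convex subcone $F$ such that $g\in X$ and $0\le g\le f\in F$ imply $g\in F$. We abbreviate $\mathrm{CF}(X_+,D)$ to $\mathrm{CF}(D)$, and $\mathrm{CF}(\{u\})$ to $\mathrm{CF}(u)$. A point $u$ of a convex set $C$ lies in the *quasi relative interior* $\operatorname{qri}C$ if every continuous linear functional minimized over $C$ at $u$ is constant on $C$. Nonempty closed convex subsets of $X$ have nonempty quasi relative interior [3, Theorem 2.19]. For convex $D\subset X_+$ we have [11, Theorem 2.7]
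$$\operatorname{qri}D\subset\operatorname{qri}\mathrm{CF}(D).\tag{2.1}$$
Recall also that a point $v$ of a finite-dimensional convex cone $K$ lies in $\operatorname{ri}K$ exactly when, for each $k\in K$, we have $Cv-k\in K$ for some $C>0$.

We need the following form of Whitney's construction.

**Lemma 2.1.** *Suppose $K\subset\mathbb R^d$ is nonempty and compact. There are cutoffs $\varphi_j$ supported off $K$, points $y_j\in K$, and a cutoff $\theta$ equal to $1$ near $K$, with the following properties.*

(i) *$\sum_j\varphi_j=\theta$ off $K$, the sum being locally finite there.*

(ii) *If $(h_j)$ is a bounded sequence in a finite-dimensional subspace of $X$ and $J_{y_j}h_j=0$ for all $j$, then $\sum_j\varphi_jh_j$ converges in $X$.*

**Proof.** Take the Whitney partition of unity on the complement of $K$ [13, Chapter VI], and keep the functions $\varphi_j$ whose cubes have diameter $\rho_j\le1$. This gives (i). We have $\rho_j\to0$ and $|\partial^\beta\varphi_j|\le C\rho_j^{-|\beta|}$, and the supports have bounded overlap. Let $y_j$ be a point of $K$ nearest to the $j$th cube, and let $B_j$ be a ball about $y_j$ of radius $C\rho_j$ containing $\operatorname{supp}\varphi_j$. Since $J_{y_j}h_j=0$,
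$$|\partial^\beta h_j|\le C\rho_j^{m-|\beta|}\varepsilon_j\quad\text{on }B_j\quad(|\beta|\le m),\qquad \varepsilon_j=\sup_{B_j}|\nabla^mh_j| .$$
In $C_0^m$, equicontinuity gives $\varepsilon_j\to0$. Hence $\|\varphi_jh_j\|\to0$, and (ii) follows from the bounded overlap.

In the Sobolev case choose $H\in L_p$ dominating every $|\nabla^{m+1}h_j|$, and fix $q\in(d,p)$. Let $\Psi^q$ be the uncentred maximal function of $H^q$, so that $\Psi\in L_p$. Morrey's inequality gives $\varepsilon_j\le C\rho_j\Psi(x)$ for all $x\in B_j$. Thus all derivatives of $\varphi_jh_j$ up to order $m+1$ are bounded a.e. by $C\Psi$. Bounded overlap and dominated convergence now give (ii). □

The next result is the main step, and we shall need its local form.

**Proposition 2.2.** *Suppose $G$ is a closed face, $u\in G$, and $\Omega$ is an open set with $J_xu\in\operatorname{ri}J_xG$ for all $x\in\Omega$. Then $\varphi G\subset\mathrm{CF}(u)$ for every cutoff $\varphi$ supported in $\Omega$.*

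**Proof.** Write $F=\mathrm{CF}(u)$. Let $O$ be the open set of points $x$ for which some cutoff $\chi$ satisfies $\chi(x)>0$ and $\chi G\subset F$. A cutoff $\varphi$ supported in $O$ is dominated by a multiple of a finite sum of such functions $\chi$, so $\varphi G\subset F$. It therefore suffices to show $\Omega\subset O$.

If not, choose $x_0\in\Omega\setminus O$ maximizing $\dim\operatorname{span}J_xG$ over $\Omega\setminus O$. Choose $g_1,\dots,g_n\in G$ whose jets at $x_0$ form a basis of this span. After scaling $u$, our assumption provides $g_0\in G$ with
$$J_{x_0}u=J_{x_0}(g_0+g_1+\dots+g_n).$$
Let $B\subset\Omega$ be a small closed ball about $x_0$, and put $K=B\setminus O$. For $y\in K$ the jets $J_yg_1,\dots,J_yg_n$ remain independent, so by maximality they form a basis of $\operatorname{span}J_yG$. Hence
$$J_yu=J_yg_0+\sum_{i=1}^n c_i(y)J_yg_i\qquad(y\in K),$$
with $c_i$ continuous, and $c_i\ge\frac12$ if $B$ is small enough. Apply Lemma 2.1 to $K$. Fix a cutoff $\chi$ supported in the interior of $B\cap\{\theta=1\}$, with $\chi(x_0)>0$.

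Let $g\in G$, and write $J_yg=\sum_{i=1}^n c_i'(y)J_yg_i$ on $K$, with $c_i'$ continuous. For a large constant $C$ the functions
$$w_y=Cg_0+\sum_{i=1}^n\big(Cc_i(y)-c_i'(y)\big)g_i\qquad(y\in K)$$
all lie in $G$, and $J_y(g+w_y)=CJ_yu$. By Lemma 2.1, applied to $h_j=g+w_{y_j}-Cu$, the functions
$$v_k=\chi\Big(1-\sum_{j\le k}\varphi_j\Big)Cu+\sum_{j\le k}\chi\varphi_j\,(g+w_{y_j})$$
converge in $X$ to some $v$. The first term lies between $0$ and $Cu$, and each $\chi\varphi_j$ is supported in $O$. Thus $v_k\in F$, and so $v\in F$.

Off $K$ we have $v=\chi\sum_j\varphi_j(g+w_{y_j})\ge\chi g$. At $y\in K$ we have $v(y)=\chi(y)Cu(y)\ge\chi(y)g(y)$. Hence $\chi g\in F$. Since $g$ was arbitrary, $x_0\in O$, a contradiction. □

**Theorem 2.3.** *For a closed face $G$ and $u\in G$ the following are equivalent:*

(i) $u\in\operatorname{qri}G$;

(ii) $J_xu\in\operatorname{ri}J_xG$ *for all $x\in\mathbb R^d$;*

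(iii) $G=\mathrm{CF}(u)$.

**Proof.** If (ii) fails at $x$, then composing $J_x$ with a functional properly supporting $J_xG$ at $J_xu$ shows that (i) fails. Proposition 2.2 with $\Omega=\mathbb R^d$ shows that (ii) implies (iii). Finally, (iii) implies (i) by (2.1). □

We obtain the counterpart of the lattice result [11, Theorem 2.10].

**Theorem 2.4.** *If $D\subset X_+$ is convex and $\operatorname{qri}D\ne\emptyset$, then $\mathrm{CF}(D)$ is the largest convex subset of $X_+$ whose quasi relative interior meets $D$.*

**Proof.** By (2.1), $\operatorname{qri}\mathrm{CF}(D)$ meets $D$. Suppose $E\subset X_+$ is convex and $u\in D\cap\operatorname{qri}E$. Then $u\in\operatorname{qri}\mathrm{CF}(E)$ by (2.1), so $E\subset\mathrm{CF}(E)=\mathrm{CF}(u)\subset\mathrm{CF}(D)$. □

The *zero set* of a closed face $F$ is the set of common zeros of its elements. If $F=\mathrm{CF}(u)$, it is the zero set of $u$. When it is finite, the face has a simple description.

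We shall use the following dichotomy. For a polynomial $R$, the function $\psi(\rho)=\max_{|x|=\rho}R(x)$ is semialgebraic [2], so near $0$ it either vanishes or is asymptotic to a nonzero multiple of a rational power. Hence

$$
\text{either } R\le|x|^\sigma\text{ near }0\text{ for some }\sigma>s,\quad\text{or } \psi(\rho)\ge c\rho^s\text{ for some }c>0\text{ and all small }\rho. \tag{2.2}
$$

**Corollary 2.5.** *Suppose $u\in X_+$ has finite zero set $Z$. Then $f\in X_+$ lies in $\mathrm{CF}(u)$ if and only if, for some $C$,*
$$f(x)\le Cu(x)+o(|x-z|^s)\quad\text{as }x\to z,\quad\text{for each }z\in Z.$$

**Proof.** These functions form a face $G$ containing $u$. It is closed, since for $f\ge0$ the condition says that $J_zf$ lies in a certain subspace for each $z\in Z$. We verify Theorem 2.3(ii) by finding, for each $f\in G$ and each point $x_0$, a function $w\in G$ with $J_{x_0}(f+w)=CJ_{x_0}u$.

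Let $\chi$ be a cutoff equal to $1$ near $x_0$, with small support. If $x_0\notin Z$, take $w=\chi(Cu-f)$ with $C$ large. If $x_0\in Z$, translate so that $x_0=0$. By (2.2), $Tf-C\,Tu\le|x|^\sigma$ near $0$ for some $C$ and some $\sigma>s$. Take $w=\chi(C\,Tu-Tf+|x|^\sigma)$. □

**Example.** In a normed lattice, $\mathrm{CF}(u)$ is the closure of the face $\{g\mid 0\le g\le Cu\text{ for some }C\}$. Here it can be larger. In $C_0^3(\mathbb R^2)$, let $u$ equal $y^2+x^6$ near the origin and be positive elsewhere, and let $f\in X_+$ equal $(y+x^2)^2$ near the origin. Since $f\le2u+2x^4$ there, $f\in\mathrm{CF}(u)$.

On the other hand, if $0\le g\le Cu$, then comparing $g(x,0)$ with $g(x,x^3)$ gives $\partial_yg(x,0)=O(x^3)$. So $\partial_x^2\partial_yg(0)=0$, whereas $\partial_x^2\partial_yf(0)=4$. Thus $u$ lies in the quasi relative interior of $\mathrm{CF}(u)$ but not in its face relative interior, in the sense of [6].

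**Example.** Corollary 2.5 fails for infinite zero sets, even if $C$ may depend on $z$. In $C_0^6(\mathbb R^2)$ let
$$u=(y^4+x^6y^2)e^{-x^2-y^2},\qquad f=x^4y^2e^{-x^2-y^2}.$$
The inequality holds at every zero of $u$: at the origin, use $x^4y^2\le y^4+x^8$. However, the conditions $g(x,0)\equiv0$ and $\partial_y^2g(x,0)=o(x^4)$ define a closed face containing $u$ but not $f$.

## 3. Facial reduction

A *reduction sequence* for a closed face $F$ is a sequence
$$G_0=X_+,\qquad G_{k+1}=G_k\cap\ker\ell_k,$$
where $\ell_k\in X^*$ is nonnegative on $G_k$ and vanishes on $F$. Each $G_k$ is a closed face containing $F$. The *singularity degree* $\operatorname{sd}F$ is the least $k$ for which some reduction sequence has $G_k=F$.

Fix $u\in\operatorname{qri}F$, so that $F=\mathrm{CF}(u)$. Define $F_0=X_+$, and let $F_{k+1}$ be the intersection of $F_k$ with the kernels of all $\ell\in X^*$ that are nonnegative on $F_k$ and vanish at $u$. By separability, countably many functionals $\ell^i$ of norm at most one give the same intersection, and so does the single functional $\sum_i2^{-i}\ell^i$. Hence $(F_k)$ is a reduction sequence for $F$, which we call *canonical*.

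**Theorem 3.1.** *Every closed face $F$ of $X_+$ satisfies $\operatorname{sd}F\le\binom{m+d}{d}$.*

**Proof.** Define
$$n_k(x)=\dim\operatorname{span}J_xF_k,\qquad U_k=\{x\mid J_xu\notin\operatorname{ri}J_xF_k\}.$$
Each $n_k$ is lower semicontinuous. If $x\in U_k$, then a functional properly supports $J_xF_k$ at $J_xu$ and vanishes on $J_xF_{k+1}$. Thus
$$0\le n_{k+1}(x)\le n_k(x)-1\qquad(x\in U_k).$$
If $x\notin\operatorname{cl}U_k$, Proposition 2.2 gives $J_xF_k\subset J_xF$. Then $J_xF_{k+1}=J_xF_k$, so $x\notin U_{k+1}$. Therefore $U_{k+1}\subset\operatorname{cl}U_k$.

If $U_{k+1}$ is nonempty, lower semicontinuity now gives
$$1\le\max_{U_{k+1}}n_{k+1}\le\max_{U_k}n_{k+1}\le\max_{U_k}n_k-1 .$$
Since $n_0\le N$, the set $U_N$ is empty. Theorem 2.3 shows that $F_N=F$. □

The procedure of [4] allows only functionals $A^*\lambda$ with $\lambda^{\mathrm T}b=0$. For (HIP), where $Af=(J_zf)_{z\in S}$, this is no restriction.

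**Proposition 3.2.** *The closed faces with finite zero set are exactly the faces $\mathrm{CF}(D)$, where $D$ is the feasible region of a consistent problem* (HIP). *For such a problem, every $\ell\in X^*$ vanishing on $\mathrm{CF}(D)$ has the form $A^*\lambda$ with $\lambda^{\mathrm T}b=0$.*

**Proof.** Adding $e^{-|x|^2}\prod_{z\in S}|x-z|^{2m+2}$ to a feasible function gives a feasible $u$ that is positive off $S$. By Corollary 2.5, $\mathrm{CF}(D)=\mathrm{CF}(u)$. Conversely, if $u\in X_+$ has finitely many zeros, include them in $S$ and put $b=Au$.

If $Ah=0$, Lemma 2.1 with $K=S$ and $h_j=h$ shows that $h$ is a limit of functions with compact support disjoint from $S$. Each of these is a difference of elements of $\mathrm{CF}(u)$. Hence $\ell$ vanishes on $\ker A$, so $\ell=A^*\lambda$, and $\lambda^{\mathrm T}b=\ell(u)=0$. □

## 4. Examples of slow reduction

Our lower bounds all come from the following observation.

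**Lemma 4.1.** *Suppose $u\in X_+$ vanishes only at the origin. Suppose $g_0,\dots,g_k\in X_+$ have compact support, $g_j(0)=0$ for $j\ge1$, and $g_k\notin\mathrm{CF}(u)$. Assume, for each $j<k$, that every sequence of nonzero points tending to $0$ along which $u=o(g_{j+1})$ has a subsequence along which $g_{j+1}=o(g_j)$. Then $\operatorname{sd}\mathrm{CF}(u)>k$.*

**Proof.** For each $\varepsilon>0$ there is a constant $C$ with
$$g_{j+1}\le\varepsilon g_j+Cu.\tag{4.1}$$
Otherwise there are points $x^{(n)}$ at which $g_{j+1}>\varepsilon g_j+nu$. They are nonzero and tend to $0$, contradicting the assumption.

Take any reduction sequence, and suppose $g_j\in G_j$. Since $G_j$ is a face, it contains both $g_{j+1}$ and $\varepsilon g_j+Cu-g_{j+1}$. Thus $0\le\ell_j(g_{j+1})\le\varepsilon\ell_j(g_j)$ for every $\varepsilon>0$, so $g_{j+1}\in G_{j+1}$. By induction $g_k\in G_k$, whence $G_k\ne\mathrm{CF}(u)$. □

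Suppose $d\ge2$ and $r$ is an integer with $1\le r\le s/2$. Consider the multi-indices $\beta$ with $|\beta|\ge r$ and $\beta_i<r$ for all $i<d$, and give them the weights
$$w(\beta)=\sum_{i<d}\beta_ir^{i-1}+(|\beta|-r)\,r^{d-1}.$$
By expansion in base $r$, each nonnegative integer occurs exactly once as a weight. Let $\mathcal B_r$ consist of those $\beta$ for which
$$|\beta|=r\qquad\text{or}\qquad w(\beta)\le r^{d-1}(s/2-r).$$

**Theorem 4.2.** *For $d\ge2$ and each integer $r$ with $1\le r\le s/2$, there is a closed face with zero set $\{0\}$ and singularity degree at least $r+|\mathcal B_r|$.*

**Proof.** Define
$$E_i=x_i^r-x_{i+1}x_d^{r-1}\quad(1\le i\le d-2),\qquad E_{d-1}=x_{d-1}^r-x_d^{r+1}.$$
Let $u\in X_+$ be positive off the origin and equal to $\sum_iE_i^2+|x|^{2m+2}$ near it. For the functions $g_j$ take $1,|x|^2,\dots,|x|^{2r-2}$, followed by the monomials $x^{2\beta}$ ($\beta\in\mathcal B_r$) in order of increasing weight. Multiply them all by a cutoff equal to $1$ near the origin.

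For $j<r$ we have $g_{j+1}=o(g_j)$. Now let $\beta,\beta'$ be consecutive elements of $\mathcal B_r$, and suppose $x\to0$ along a sequence on which $\sqrt u=o(|x^{\beta'}|)$. Then $E_i=o(|x|^r)$ for every $i$. This shows successively that $x_{d-1},\dots,x_1$ are $o(|x|)$. Hence the variables
$$z_i=x_i/x_d\quad(i<d),\qquad z_d=x_d$$
tend to $0$, and $E_i=x_d^r(z_i^r-z_{i+1})$. Writing $t=z_1$, we obtain
$$z_i=t^{r^{i-1}}+O(\sqrt u/|x_d|^r)\qquad(1\le i\le d).$$
Consequently
$$x^\beta=x_d^r\,z_1^{\beta_1}\cdots z_{d-1}^{\beta_{d-1}}z_d^{|\beta|-r}=x_d^r\,t^{w(\beta)}+O(\sqrt u),$$
and the same holds for $\beta'$. Thus $|x^{\beta'}|\le|t|\,|x^\beta|+O(\sqrt u)$, which gives $x^{\beta'}=o(|x^\beta|)$, as Lemma 4.1 requires.

By Corollary 2.5, it remains to rule out $x^{2\beta}\le Cu+o(|x|^s)$ for $\beta\in\mathcal B_r$. On the curve $z_i=t^{r^{i-1}}$ $(1\le i\le d)$ we have
$$|x|\sim|t|^{r^{d-1}},\qquad u=o(|x|^s),\qquad x^{2\beta}=t^{2r^d+2w(\beta)}.$$
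This settles the case $w(\beta)\le r^{d-1}(s/2-r)$. If $|\beta|=r$, the terms of degree $2r\le s$ would give
$$x^{2\beta}\le C(E_1^2+\dots+E_{d-2}^2+x_{d-1}^{2r})$$
everywhere. Setting $x_d=1$ and $x_i=t^{r^{i-1}}$ for $i<d$ yields $t^{2w(\beta)}\le Ct^{2r^{d-1}}$. This is false for small $t$, since $w(\beta)<r^{d-1}$. □

**Corollary 4.3.** *For fixed $d$, as $m\to\infty$, the largest singularity degree of a closed face of $X_+$ lies between $(2^{-d-1}-o(1))N$ and $N$. The lower bound is achieved by faces with a single zero.*

**Proof.** For $d=1$, apply Lemma 4.1 with $u=x^{2m+2}$ and $g_j=x^{2j}$ near $0$, for $0\le j\le M$. For $d\ge2$ take $r=\lceil M/2\rceil$. Then $\mathcal B_r$ contains every $\beta$ with $r\le|\beta|\le M-1$ and $\beta_i<r$ for $i<d$. The number of these is at least
$$\binom{M-1+d}{d}-\binom{r-1+d}{d}-(d-1)\binom{M-1-r+d}{d}=\big(1-d\,2^{-d}+o(1)\big)\frac{M^d}{d!}.$$
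Since $d\,2^{-d}\le\frac12$ and $N\sim2^dM^d/d!$, the result follows from Theorems 4.2 and 3.1. □

For fixed $m\ge4$, the choice $r=M$ gives at least $\binom{M+d-1}{M}-d+1$ steps. So in that range no bound independent of $d$ is possible.

**Example.** The construction also applies to the finite-dimensional cone of nonnegative polynomials of degree at most $2M$ in $d\ge2$ variables, where $M\ge2$. Take $r=\lceil M/2\rceil$ and $u=\sum_iE_i^2+|x|^{2M}$. Omit the cutoffs, and use only the multi-indices with $|\beta|\le M-1$.

Inequality (4.1) holds near the origin by the argument above. It holds elsewhere because, away from the origin, $u$ dominates every polynomial of degree at most $2M$. The curve $z_i=t^{r^{i-1}}$ shows that no $x^{2\beta}$ is dominated by $u$. Thus, for fixed $d$ and growing degree, this cone has faces whose singularity degree is at least $2^{-d-1}-o(1)$ times the dimension of the cone.

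## 5. Faces in the plane

In this section $d=2$, and we write points as $v=(x,y)$. Define
$$\Delta=\max\Big\{2M,\ 1+\max_{r=0,\dots,M}\big\lfloor r(s/2+1-r)\big\rfloor\Big\}.$$

**Theorem 5.1.** *For $d=2$, the largest singularity degree of a closed face of $X_+$ with finite zero set is $\Delta$. For $X=C_0^m(\mathbb R^2)$ this is the number* (1.1).

For $m=0,1,\dots,13$ the values of (1.1) are $1,1,2,2,4,4,6,6,8,8,10,11,13,15$.

We prepare for the upper bound with three lemmas. Let $F=\mathrm{CF}(u)$ have canonical sequence $(F_k)$, and suppose $u(0)=0$. Put $P=Tu$ and $\mathcal Q_k=T(F_k)$. Every $Q\in\mathcal Q_k$ is *admissible*, meaning that $\deg Q\le m$ and $Q\ge-o(|v|^s)$. The definition of $F_{k+1}$ gives the following rule.

(R) *A linear functional that is nonnegative on $\mathcal Q_k$ and zero at $P$ vanishes on $\mathcal Q_{k+1}$.*

The lowest homogeneous part of a nonzero admissible polynomial is nonnegative, so it has even degree. Suppose all members of $\mathcal Q_k$ have order at least $2k$ at the origin, and $P$ has larger order. Applying (R) to point evaluations of the part of degree $2k$, we see that all members of $\mathcal Q_{k+1}$ have order at least $2k+2$. In particular, if $P=0$ then $\mathcal Q_{M+1}=\{0\}$.

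Suppose now that $P\neq0$ has order $2n$, so $1\le n\le M$. Then all members of $\mathcal Q_n$ have order at least $2n$. Rotate coordinates so that $y^{2n}$ occurs in $P$. The theorems of Weierstrass and Puiseux [5, Chapter 1] give
$$P=U(x,y)\prod_{i=1}^{2n}\big(y-y_i(x)\big),\qquad U(0,0)\ne0,\tag{5.1}$$
where the $y_i$ are complex Puiseux series of order at least $1$.

A *test* is a pair $(\xi,\alpha)$, where $\alpha\ge1$ is rational and $\xi$ is a finite real combination of powers $x^\gamma$ with rational $\gamma\in[1,\alpha]$. Given a test and a polynomial $Q\ne0$, write
$$Q\big(x,\xi(x)+zx^\alpha\big)=x^{a(Q)}Q^\dagger(z)+\text{higher powers of }x,\qquad Q^\dagger\ne0 .$$
Let $j(Q)$ be the order of $Q^\dagger$ at $z=0$, and put $a(0)=\infty$. Let $e_0$ be the least common denominator of the exponents of $\xi$ (with $e_0=1$ if $\xi=0$). Let $\kappa$ be the denominator of $e_0\alpha$, and put $e=e_0\kappa$.

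By (5.1),
$$a(P)=\sum_i\min\{\alpha,\operatorname{ord}(y_i-\xi)\},\qquad j(P)=\#\{i\mid\operatorname{ord}(y_i-\xi)>\alpha\}.\tag{5.2}$$
Conjugation of Puiseux series permutes the $y_i$, and $\xi$ has $e_0$ distinct conjugates, all with exponents at most $\alpha$. Therefore
$$e_0\,j(P)\le2n.\tag{5.3}$$

**Lemma 5.2.** *Fix a test. If $Q$ is admissible and $a(Q)\le s$, then $Q^\dagger\ge0$ on $\mathbb R$, and $j(Q)$ and $e\,a(Q)$ are even integers. If $Q'$ is also admissible and $a(Q')=a(Q)$, then $2\kappa$ divides $j(Q)-j(Q')$.*

**Proof.** Substitute $x^{1/e_0}=\tau$ and $y=\xi+\eta$ in $Q$, to obtain a real polynomial $R(\tau,\eta)$. Give $\tau$ weight $1/e_0$ and $\eta$ weight $\alpha$. The part $R_0$ of lowest weight has weight $a(Q)$, and $R_0(1,z)=Q^\dagger(z)$.

For real $\tau,\eta$ of either sign, $R(\rho^{1/e_0}\tau,\rho^\alpha\eta)$ is the value of $Q$ at a real point of size $O(\rho)$. Letting $\rho\downarrow0$ shows that $R_0\ge0$ on $\mathbb R^2$. The term of $R_0$ with the lowest power of $\eta$ is a multiple of $\tau^i\eta^j$, where $j=j(Q)$ and $i=e_0(a(Q)-\alpha j)$. Hence $i$ and $j$ are even, and so is $e\,a(Q)=\kappa i+(e\alpha)j$.

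If $i',j'$ correspond to $Q'$, then $e_0\alpha(j-j')/2=(i'-i)/2$ is an integer. Thus $\kappa$ divides $(j-j')/2$. □

We say that a test *separates* $Q$ from $P$ if
$$a(Q)=a(P)\le s\quad\text{and}\quad j(Q)<j(P).$$

**Lemma 5.3.** *If $k\ge n$ and some test separates a member of $\mathcal Q_k$ from $P$, then $k<\Delta$.*

**Proof.** Lemma 5.2 and (5.3) give $2\kappa\le j(P)\le2n/e_0$, so $e\le n$. For $n\le l\le k$, let $(a_l,j_l)$ be the lexicographic minimum of $(a(Q),j(Q))$ over the nonzero members of $\mathcal Q_l$. These pairs are nondecreasing in $l$ and less than $(a(P),j(P))$, and $a_l\ge2n$.

Suppose $l<k$ and $a_l<a(P)$. For each real $z$, the coefficient of $x^{a_l}$ in $Q(x,\xi+zx^\alpha)$ is a functional to which (R) applies, by Lemma 5.2. Thus $a_{l+1}>a_l$. All these numbers, together with $2n$ and $a(P)$, lie in $(2/e)\mathbb Z$. So at most $e(s/2-n)$ indices $l\in[n,k]$ have $a_l<a(P)$.

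Suppose instead that $l<k$ and $a_l=a(P)$. Then (R) applies to the coefficient of $x^{a_l}z^{j_l}$, so $j_{l+1}>j_l$. These numbers are congruent to $j(P)$ modulo $2\kappa$. So at most $j(P)/2\kappa\le n/e$ indices have $a_l=a(P)$.

Altogether,
$$k+1\le n+e(s/2-n)+n/e .$$
The right side is convex in $e\in[1,n]$, so it is at most
$$\max\{s/2+n,\ 1+n(s/2+1-n)\}.$$
Since $n\le M$, taking integer parts gives $k+1\le\Delta$. □

**Lemma 5.4.** *Suppose the polynomial $Q$ has order at least $2n$. Suppose no test separates $Q$ from $P$, or $Q(-x,y)$ from $P(-x,y)$. Then $Q\le CP+o(|v|^s)$ for some $C$.*

**Proof.** Suppose not. By (2.2) and the curve selection lemma [2], for each positive integer $C$ there is an analytic arc tending to the origin on which
$$Q-CP\ge c|v|^s,\qquad c=c(C)>0.$$
In a narrow sector about the $y$-axis, $P$ is bounded below by a positive multiple of $|v|^{2n}$, so for large $C$ the arc avoids this sector. After a reflection we may assume that, for infinitely many $C$, the arc is $y=\xi(x)$, $x>0$, where $\xi$ is a real Puiseux series of order at least $1$.

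Fix such a $C$. Write $Q(x,\xi(x)+\eta)=\sum_jc_j(x)\eta^j$ and define
$$a_Q(\alpha)=\min_j\,(\operatorname{ord}c_j+j\alpha)\qquad(\alpha\ge1).$$
Define $a_P$ in the same way. These functions are piecewise linear with rational coefficients. For rational $\alpha$, form a test from the terms of $\xi$ with exponents at most $\alpha$. Then $a_Q(\alpha)=a(Q)$, the right derivative is $j(Q)$, and for $\alpha>1$ the left derivative is $\deg Q^\dagger$. Since $P$ is admissible, $Q\ge\frac c2|v|^s$ on the arc near the origin, so
$$a_Q(\alpha)\le\operatorname{ord}Q(x,\xi(x))\le s .$$

We have $a_Q(1)\ge2n=a_P(1)$. If $a_Q<a_P$ somewhere, the infimum of such $\alpha$ would give a separating test. Hence $a_P\le a_Q\le s$ throughout. By (5.2), the number $\alpha_*=\max_i\operatorname{ord}(y_i-\xi)$ therefore lies in $[1,s]$, and
$$\operatorname{ord}P(x,\xi(x))=a_P(\alpha_*)\le a_Q(\alpha_*)\le\operatorname{ord}Q(x,\xi(x))\le s.$$
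By admissibility, $P(x,\xi(x))$ has positive leading coefficient. Since $Q>CP$ on the arc, the first two inequalities must be equalities.

Let $\xi_0$ consist of the terms of $\xi$ with exponents less than $\alpha_*$, and let $z_C$ be the coefficient of $x^{\alpha_*}$ in $\xi$. For the test $(\xi_0,\alpha_*)$ we obtain
$$a(Q)=a(P)\le s,\qquad Q^\dagger(z_C)\ge C\,P^\dagger(z_C)>0,\qquad \deg Q^\dagger\le\deg P^\dagger .$$
The last inequality follows by comparing left derivatives if $\alpha_*>1$, and from $\deg P^\dagger=2n$ if $\alpha_*=1$.

Now let $C$ vary. Each $\xi_0$ is a truncation of some $y_i$ with exponents less than $s$, so only finitely many occur. For each of them, $P^\dagger$ and $Q^\dagger$ arise by selecting terms from the finite sums $P(x,\xi_0+\eta)$ and $Q(x,\xi_0+\eta)$ and setting $x=1$, $\eta=z$. Thus one pair $(P^\dagger,Q^\dagger)$ occurs for infinitely many $C$.

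For this pair, $Q^\dagger/P^\dagger$ is unbounded on the real line but bounded at infinity, so it has a real pole $z_0$. The test $(\xi_0+z_0x^{\alpha_*},\alpha_*)$ then separates $Q$ from $P$, a contradiction. □

**Proof of Theorem 5.1.** Let $F=\mathrm{CF}(u)$ have finite zero set, and let $f\in F_\Delta$. Translate any given zero to the origin, and note that $\Delta\ge M+1$. If $P=0$, then $Tf=0$. Otherwise Lemma 5.3, applied before and after reflection, shows that $Q=Tf$ satisfies the hypotheses of Lemma 5.4. In either case $f\le Cu+o(|v|^s)$ for some $C$. Corollary 2.5 gives $f\in F$, so $\operatorname{sd}F\le\Delta$.

If $s<2$, then $\Delta=1$, which is attained by any face with a single zero. If $s\ge2$, we have
$$|\mathcal B_r|\ge\max\{r,\ 1+\lfloor r(s/2-r)\rfloor\}\qquad(1\le r\le M),$$
so Theorem 4.2 shows that $\Delta$ is attained.

Finally, suppose $s=m$. Then
$$r(m/2+1-r)=\frac{(m+2)^2-(m+2-4r)^2}{16}.$$
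For $m\ge2$ the maximum over $r\in\{0,\dots,M\}$ is a multiple of $\frac12$ lying at most $\frac14$ below $(m+2)^2/16$. The two numbers therefore have the same integer part, and (1.1) follows. The cases $m=0,1$ are immediate. □

We conclude with a formula for individual faces. Suppose $u\ge0$ is real analytic near an isolated zero at the origin. Blow up the origin, then every real point of the new exceptional curve at which the strict transform of $u$ vanishes, and continue in this way.

The process ends. Indeed, after embedded resolution [5, Chapter 3], a real point of the strict transform would lie on a real curve of zeros of $u$. The centres thus form a finite tree $\mathcal T$ of *real infinitely near points*. Let $\mu_q$ be the multiplicity of the strict transform at $q$.

**Theorem 5.5.** *Suppose $d=2$ and $u\in X_+$ vanishes only at the origin. Suppose that near the origin $u$ is real analytic and $u\ge c|v|^s$, where $c>0$. Then*
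$$\operatorname{sd}\mathrm{CF}(u)=\tfrac12\max\,(\mu_{q_1}+\dots+\mu_{q_l}),$$
*where the maximum is over all chains $q_1,\dots,q_l$ of successive points of $\mathcal T$ starting at the origin.*

**Proof.** By Corollary 2.5, $\mathrm{CF}(u)$ consists of the $f\in X_+$ with $f=O(u)$ at the origin. Call a real point on the exceptional curve of a point of $\mathcal T$ *terminal* if it is not itself in $\mathcal T$.

Near a point $q$ that is terminal or in $\mathcal T$, the pull-back of $u$ is $\omega_qu_q$. Here $\omega_q$ is the exceptional monomial and $u_q$ is the strict transform. By induction $\omega_q$ is a square and $u_q\ge0$, so $\mu_q=2n_q$ is even. At terminal points $n_q=0$. Let $t_q$ be the sum of $n_{q'}$ over the points $q'$ preceding $q$, and let $\rho_q$ be the distance to $q$ in local coordinates. We must show that the singularity degree is $k_*=\max_q(t_q+n_q)$.

For the upper bound we claim that, for $0\le j\le n_q$, every $Q\in\mathcal Q_{t_q+j}$ pulls back to $\omega_qQ_q$ with $Q_q$ analytic of order at least $2j$. This is trivial at the origin for $j=0$. The case $j=n_q$ gives the case $j=0$ at the points immediately after $q$.

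Suppose the claim holds for some $j<n_q$. Admissibility gives $Q\ge-Cu$, so $Q_q\ge-C\rho_q^{2n_q}$. Thus the part of $Q_q$ of degree $2j$ is nonnegative. It vanishes for $P$, since $P=O(u)$. By (R), it vanishes for all $Q\in\mathcal Q_{t_q+j+1}$. The same lower bound excludes the odd order $2j+1$, and the claim follows.

Hence each $Q\in\mathcal Q_{k_*}$ is $O(u)$ near every terminal point. These points form the compact real fibre over the origin in the final surface. So $Q=O(u)$ at the origin, and $F_{k_*}=\mathrm{CF}(u)$.

For the lower bound, fix $1\le k<k_*$ and give each $q\in\mathcal T$ with $t_q<k$ the weight $\min\{n_q,k-t_q\}$. These weights satisfy the proximity inequalities: the weight of $q$ is at least the sum of the weights of the later points lying on its exceptional curve or the strict transforms of that curve. If $q$ has weight $n_q$, this follows from the same inequalities for $u$. Otherwise no later point is weighted.

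By [5, Theorem 4.2.2], for any finite cluster with weights satisfying these inequalities, there is a complex curve germ with exactly these multiplicities that misses any prescribed finite set of other infinitely near points. Applying this twice gives analytic germs $h_1,h_2$ with the given multiplicities and no further common point. Put $g_k=|h_1|^2+|h_2|^2$ on the real plane, put $g_0=1$, and multiply by a cutoff equal to $1$ near the origin. Up to factors bounded above and below,
$$g_k\asymp\omega_q\,\rho_q^{2(k-t_q)}\quad\text{near }q\in\mathcal T\text{ if }t_q\le k\le t_q+n_q,\tag{5.4}$$
and $g_k\asymp u$ near a terminal point $q$ with $t_q\le k$.

Now let $k+1<k_*$, and take a sequence of nonzero points tending to the origin along which $u=o(g_{k+1})$. A subsequence converges in the final surface to a terminal point, which must have $t_q>k+1$. So one of its predecessors $q$ satisfies $t_q\le k<t_q+n_q$. By (5.4), $g_{k+1}/g_k\asymp\rho_q^2\to0$ along the subsequence.

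Finally, (5.4) at a point $q\in\mathcal T$ with $t_q+n_q=k_*$ shows that $g_{k_*-1}$ is not $O(u)$. Lemma 4.1 gives $\operatorname{sd}\mathrm{CF}(u)\ge k_*$. □

**Example.** Suppose $3\le k\le s/2$, and let $u\in X_+$ equal $(y^2-x^3)^2+x^{2k}$ near the origin and be positive elsewhere. The tree $\mathcal T$ is a single chain, with one point of multiplicity $4$ followed by $2k-4$ points of multiplicity $2$. Thus (HIP), with the jet of $u$ prescribed at the origin, needs exactly $2k-2$ reduction steps. For $y^2+x^{2k}$ it needs $k$.
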